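\documentclass{llncs}
\usepackage{microtype}
\usepackage{mathtools}
\usepackage{amsfonts}
\usepackage{hyperref}

\newtheorem{observation}{Observation}

\newcommand{\dist}[1]{\lVert #1 \rVert}
\newcommand{\prob}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Rspace}{\mathbb{R}}
\newcommand{\Rdspace}{\mathbb{R}^d}
\newcommand{\ph}{\varphi}

\title{On optimal bounded locality sensitive hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study hashing without false negatives: a point gets one hash value, a query gets a list of values, and the list must contain the hash of every point within distance $1$ of the query. Pacuk et al.\ and Wygocki obtained such hash functions for $l_p^d$ from scalar products with bounded random vectors. They need an approximation factor $c=\Omega(d^{\max\{1/2,1-1/p\}})$, and Wygocki asked whether this restriction is essential and whether his bounds are optimal.

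We determine the optimal trade-off over all hash functions, linear or not. Let $p\in[1,\infty]$, $r=\max\{p,2\}$, $c\ge2$ and $1\le\ell\le d$. If points at distance at least $c$ may be false positives with probability $e^{-\ell}$, then the shortest possible expected length of the list is
\[\exp\Big(\Theta_p\Big(1+\frac{\ell^{1/r}d^{1-1/r}}{c}+\frac{d}{c^r}\Big)\Big).\]
For a constant probability of false positives we solve the problem for every symmetric norm, by an explicit formula that is tight up to polylogarithmic factors.

As consequences, we find the optimal exponent of single-table near neighbor search without false negatives, and the optimal size of $n$-point distance-sensitive Bloom filters in $l_p$ with error at most $1/n$, both up to constant factors. For $2<p<\infty$ the optimal hashes can be polynomially shorter than any hash made of scalar products, and polynomially shorter than the optimal Euclidean hashes.
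\end{abstract}

\section{Introduction}

Locality sensitive hashing (LSH) finds the points 'close' to a query by looking into a few buckets of a hash table. It can err in two ways. A 'distant' point may lie in an inspected bucket, which is a false positive and only wastes time. A 'close' point may lie in none of them, which is a false negative and makes the answer wrong.

Pacuk et al.~\cite{pacuk} and Wygocki~\cite{wygocki} eliminate the second kind of error with \textit{bounded} hash functions $x\mapsto\lfloor\langle v,x\rangle\rfloor$, where the random vector $v$ lies in the dual unit ball. The hashes of 'close' points then differ by at most one. After concatenating $k$ such functions, a query inspects $3^k$ buckets and is certain to see all its neighbors. An anti-concentration bound for $\langle v,x\rangle$ controls the false positives, but it becomes useful only when 'distant' means farther than about $d^{\max\{1/2,1-1/p\}}$.

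Wygocki proposes other distributions of $v$, and asks whether the restriction on the approximation factor can be relaxed, and whether the exponent $1/c$ of Indyk and Motwani~\cite{im} can be reached. The correctness of his algorithm does not depend on scalar products. It needs only a hash function $h$ and, for each query $y$, a list $L(y)$ containing the hashes of all points 'close' to $y$. Thus the limits of the method are given by the answer to the following question: \textit{how short can the lists be, for a given norm, approximation factor and probability of false positives?} The same quantity governs the number of bits to which a point can be compressed, if a 'close' query must never be dismissed.

We answer this question for all $l_p$ norms and, up to polylogarithmic factors, for all symmetric norms. The threshold of \cite{pacuk,wygocki} is optimal for lists of constant length. Below the threshold, for $2<p<\infty$, there are two separate obstacles: vectors with a few large coordinates, and vectors with many small ones. A nonlinear hash function pays only for the worse of the two, while linear measurements pay polynomially more.

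We count inspected buckets and stored bits. We do not bound the time needed to evaluate our hash functions, and in particular we do not claim that they are \textit{fast} in the sense of \cite{wygocki}. The lower bounds hold for any evaluation time.

\section{Related Work}

\subsection{The nearest neighbors without false negatives}

Our starting point is the following result, which improves on \cite{pacuk}.

\begin{theorem}[\cite{wygocki}]\label{prev}
Let $p\in[1,\infty]$ and $c>\tau_p=4\sqrt3\,d^{\max\{1/2,1-1/p\}}$. There is a random function $h:\Rdspace\to\mathbb{Z}$ such that $|h(x)-h(y)|\le1$ holds always if $\dist{x-y}_p\le1$, and with probability at most $\tau_p/c$ if $\dist{x-y}_p>c$.
\end{theorem}

It gives a data structure that stores each of $n$ points in one bucket and has query exponent $\ln3/\ln(3c/\tau_p)$. Other Las Vegas data structures put each point into many buckets \textit{and} inspect many buckets per query. These are due to Pagh~\cite{pagh} and Ahle~\cite{ahle} for the Hamming space, and to Sankowski and Wygocki~\cite{sw} and Wei~\cite{wei} for $l_2$. Wei matches the Monte Carlo exponents of data-independent hashing for $p\le2$. Our lower bounds show that this replication on both sides cannot be avoided in high dimension.

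\subsection{Partitions and sketches}

If false positives are forbidden as well, our problem is that of sparse partitions, also called consistent hashing. There the list length is exponential in $d/c$; see Filtser~\cite{filtser}, Czumaj et al.~\cite{czumaj}, and \cite{kcenter} for the version with expected list length. This is the endpoint $\ell=d$ of our trade-off.

Compression without false negatives was studied by Ingber, Courtade and Weissman~\cite{icw}, who used isoperimetry to find the optimal rate for Gaussian data and queries in $l_2$. For the Hamming space, Goswami et al.~\cite{gpss} studied distance-sensitive Bloom filters without false negatives. Klenin and Kozachinskiy~\cite{kk} showed that telling Hamming distance at most $L$ from at least $U$ with one-sided error takes $L^2/U$ bits of communication, up to a logarithmic factor. Our term $d/c^2$ for $p\le2$ is the analogue of these results. Indyk, Narayanan and Woodruff~\cite{inw} proved bounds for one-sided linear sketches for a different problem, frequency estimation. With two-sided error and constant $c$, sketches for $l_p$ have constant size if $p\le2$, and size $d^{1-2/p}$ up to logarithmic factors if $p>2$, attained by linear maps \cite{bjks,iw}. We know of no earlier tight trade-off for hashing with one-sided error for $2<p<\infty$ or for general symmetric norms.

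We use several known ideas. Carving the space with random balls is standard \cite{ai,czumaj}, and Naor~\cite{naor} showed the value of carving with a body other than the unit ball. Subsets of a cube with small boundary come from Kindler et al.~\cite{korw}, and we obtain them as level sets, following Alon and Klartag~\cite{ak}. Giving the coordinates random precisions resembles precision sampling \cite{ako}. Splitting a vector into levels is a usual tool for symmetric norms \cite{bbcky}. The Fourier step in Lemma~\ref{lower} is related to the argument of O'Donnell, Wu and Zhou~\cite{owz}.

\section{Our contribution}

A \textit{scheme} for a normed space $X=(\Rdspace,\dist{\cdot})$ is a random pair $(h,L)$. The function $h$ maps $\Rdspace$ to a countable set of labels, $L(y)$ is a finite set of labels, and almost surely
\[h(x)\in L(y)\qquad\text{for all $x,y$ with }\dist{x-y}\le1.\]
The \textit{cost} of the scheme is $\ln\sup_y\Ex|L(y)|$. A \textit{$(c,\delta,t)$-scheme} has cost at most $t$ and satisfies $\prob{h(x)\in L(y)}\le\delta$ whenever $\dist{x-y}\ge c$. Let $t_p(c,\delta)$ be the infimum of those $t\ge1$ for which $l_p^d$ has a $(c,\delta,t)$-scheme.

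\begin{theorem}\label{main}
Let $p\in[1,\infty]$ and $r=\max\{p,2\}$. For all $d\ge1$, $c\ge2$ and $0\le\delta\le1/4$, with $\ell=\min\{d,\ln(1/\delta)\}$, we have
\[t_p(c,\delta)=\Theta_p\Big(1+\frac{\ell^{1/r}d^{1-1/r}}{c}+\frac{d}{c^r}\Big).\]
For $p=\infty$ the last term is zero.
\end{theorem}

In particular, lists of constant length require $c=\Omega_p(\tau_p)$. No distribution of $v$, and no other hash function, improves the threshold of Theorem~\ref{prev} by more than a constant factor.

A norm is \textit{symmetric} if it is invariant under permutations and sign changes of the coordinates. We normalize it by $\dist{e_1}=1$. Put $\ph(m)=\dist{e_1+\dots+e_m}$, extend $\ph$ to $[1,d]$ by linear interpolation, and let $\ph_*(m)=m/\ph(m)$. For $t\ge1$, integer $k$ and real $j$, define
\[a_k(t)=\min_{1\le j\le k}\max\Big\{\frac1{\ph(j)},\ \frac{\ph_*(jd/k)}{\max\{t,\sqrt{tj}\}}\Big\},\qquad \Gamma(t)=\max_{1\le k\le d}\ph(k)\,a_k(t).\]

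\begin{theorem}\label{sym}
Let $\Lambda=1+\log_2d$. There is an absolute constant $C$ such that for every symmetric norm on $\Rdspace$ and every $t\ge1$:
\begin{enumerate}
\item there is a $(C\Lambda^3\Gamma(t),1/4,t)$-scheme,
\item every $(c,1/4,t)$-scheme has $c\ge\Gamma(t)/(C\Lambda)$.
\end{enumerate}
\end{theorem}

For example, for the sum of the $s$ largest absolute values of the coordinates, the formula gives $\Gamma(t)=\max\{1,\sqrt{d/t},d/(st)\}$.

We give two applications of Theorem~\ref{main}. Suppose that each of $n$ points $x$ is stored in the bucket $h(x)$. The \textit{work} of a query is $W=e^t+n\delta$, where $t$ is the cost of the scheme and $\delta$ is its probability of false positives. This counts the inspected buckets and the 'distant' points found in them.

\begin{corollary}\label{search}
Let $n\ge16$, $d\ge\ln n$ and $c\ge2$. The least possible work in $l_p^d$ satisfies
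\[1+\ln W=\Theta_p(1+\rho\ln n),\qquad \rho=\min\Big\{1,\frac1c\Big(\frac{d}{\ln n}\Big)^{1-1/r}\Big\}.\]
Moreover, $W\le n^{1-\Omega(1)}$ requires $c=\Omega_p((d/\ln n)^{1-1/r})$.
\end{corollary}

This answers the question of \cite{wygocki} for the class of algorithms considered there. The restriction on $c$ can be relaxed by a factor of order $(\ln n)^{1-1/r}$ and no further, and the exponent $1/c$ is necessarily multiplied by $(d/\ln n)^{1-1/r}$.

The second application concerns arbitrary data structures. A \textit{filter} encodes a set $P$ of at most $n$ points in $S$ bits, using public randomness. Given these bits and a query $y$, it must accept if $y$ is within distance $1$ of $P$. It may accept with probability at most $\epsilon$ if the distance is at least $c$.

\begin{corollary}\label{filter}
For $c\ge2$ and $0<\epsilon\le1/4$, the least size of a filter in $l_p^d$ satisfies
\[\Omega_p\big(t_p(c,\epsilon)+\ln(1/\epsilon)\big)\le S/n\le\Oc_p\big(t_p(c,\epsilon/n)+\ln(1/\epsilon)\big).\]
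The bounds match if $\epsilon\le1/n$ or $p=\infty$.
\end{corollary}

\begin{proposition}\label{linear}
Let $p\ge2$, $1/p+1/q=1$ and $c\ge2$. If a one-point filter with $\epsilon\le1/4$ sees its point $x$ only through $Tx$, for a random $k\times d$ matrix $T$, then $k\ge d/(16c^q)$. This holds even if $Tx$ is stored exactly.
\end{proposition}

For instance, take one point, $\epsilon=1/4$ and $c=d^{1/12}$. Then $l_4$ needs $\Theta(d^{2/3})$ bits, $l_2$ needs $\Theta(d^{5/6})$ bits, and a linear hash for $l_4$ needs $\Omega(d^{8/9})$ scalar products. With two-sided error, in contrast, $l_2$ is much easier than $l_4$.

We prove the upper bounds of Theorem~\ref{main} in Sections~\ref{algo} and~\ref{algo2}, and the lower bounds in Section~\ref{lb}. Theorem~\ref{sym} is proved in Section~\ref{symsec}, and the applications in Section~\ref{app}.

\section{Definitions}

$B$ is the closed unit ball of the norm under consideration, $\dist{\cdot}_*$ is the dual norm, and $|A|$ is the volume of $A\subseteq\Rdspace$. The exponent $q$ is always given by $1/p+1/q=1$. For a set $S$ of coordinates, $z_S$ is the restriction of $z$ to $S$. We write $u_+=\max\{u,0\}$, and $\Phi$ is the standard normal distribution function. Schemes and filters are assumed to be Borel functions of the points and the randomness.

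We say that $x$ and $y$ \textit{collide} if $h(x)\in L(y)$. The \textit{product} of independent schemes has $h=(h_1,h_2)$ and $L=L_1\times L_2$. Its cost is at most the sum of the costs, and the collision probabilities of each pair multiply. Composing a scheme with a linear map of norm at most $1$ gives a scheme of no larger cost.

For a symmetric norm, $\ph$ and $\ph_*$ are nondecreasing, and $\ph_*(m)=\dist{e_1+\dots+e_m}_*$ for integer $m$. These standard facts follow by averaging over permutations and signs. Hence
\begin{equation}\label{growth}
\ph(m')\le\max\{1,m'/m\}\,\ph(m),\qquad \ph_*(m')\le\max\{1,m'/m\}\,\ph_*(m).
\end{equation}

\section{The algorithm}\label{algo}

We build schemes by carving the space with random translates of a convex body.

\begin{lemma}[Carving]\label{carve}
Fix a norm on $\Rspace^m$ and a convex body $K=-K$. There is a scheme of cost $\ln(|K+2B|/|K|)$ in which points with difference $z$ collide with probability at most
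\[|(K+2B)\cap(K+2B+z)|\,/\,|K|.\]
In particular, the probability is zero unless $z\in2K+4B$.
\end{lemma}
\begin{proof}
Take a Poisson process of unit intensity on $\Rspace^m\times[0,\infty)$. Its points are the labels, and we view them as centers in $\Rspace^m$ arriving over time. Let $h(x)$ be the first center in $x+K+B$. Let $L(y)$ consist of the centers in $y+K+2B$ that arrive no later than the first center in $y+K$. Almost surely these are defined for all $x$ and $y$. If $\dist{x-y}\le1$, then
\[y+K\subseteq x+K+B\subseteq y+K+2B,\]
so $h(x)\in L(y)$. The size of $L(y)$ is geometric with mean $|K+2B|/|K|$. Finally, the center $h(x)$ is uniform in $x+K+B$, and a collision requires it to lie in $y+K+2B$.
\qed
\end{proof}

The next observation is the known bound for sparse partitions.

\begin{observation}[No false positives]\label{trivial}
For every norm on $\Rdspace$ and every $c\ge2$ there is a $(c,0,20d/c)$-scheme.
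\end{observation}
\begin{proof}
For $c\ge8$ use Lemma~\ref{carve} with $K=(c/8)B$. For $c<8$ take a maximal $1/4$-separated set. Let $h(x)$ be its point nearest to $x$, and let $L(y)$ be the set of its points within distance $5/4$ of $y$. Comparing volumes gives $|L(y)|\le11^d$, and colliding points are within distance $3/2$.
\qed
\end{proof}

This proves the upper bound of Theorem~\ref{main} if $p=\infty$, or $\ell=d$, or $c\le16$. In the remaining cases $\delta=e^{-\ell}$. For $p\le2$ it is enough to carve with a large ball.

\begin{lemma}[Probability of false positives for balls]\label{ball}
Let $1\le p\le2$ and $R\ge1$. There is a scheme for $l_p^m$ of cost at most $2m/R$ in which points with difference $z$ collide with probability at most
\[2\exp\Big(\frac{2m}R-\frac1{16}\sum_i\min\{u_i^2,u_i^p\}\Big),\qquad\text{where }u_i=\frac{m^{1/p}|z_i|}{18R}.\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{carve} with $K=RB$. The cost is $m\ln(1+2/R)$. The function $I(v)=|B\cap(B+v)|/|B|$ is even and log-concave, so it does not increase along rays from $0$. As $R+2\le3R$, the collision probability is at most $e^{2m/R}I(z/(3R))$.

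Let $g$ be the probability density proportional to $\exp(-\dist{x}_p^p)$. Integrating over its level sets gives
\[\int\min\{g(x),g(x-v)\}\,dx=\Ex\,I(v/\varrho),\]
where $\varrho^p$ has the Gamma distribution with shape $m/p+1$. Since $\Ex\varrho^{-p}=p/m$, with probability at least $1/2$ we have $\varrho\ge(m/(2p))^{1/p}\ge m^{1/p}/3$. Taking $v=m^{1/p}z/(9R)$, so that $|v_i|=2u_i$, we get
\[I(z/(3R))\le2\int\sqrt{g(x)g(x-v)}\,dx=2\prod_i\beta(u_i).\]
Here $\beta(u)=\int\sqrt{g_1(s)g_1(s-2u)}\,ds$, and $g_1$ is the density on $\Rspace$ proportional to $e^{-|s|^p}$.

The total variation distance between $g_1$ and its shift by $2u$ is $\theta=\int_{-u}^ug_1$, and $\beta(u)^2\le1-\theta^2$ by the Cauchy--Schwarz inequality. For $u\le1$ we have $\theta\ge u/e$, because $\int_0^\infty e^{-s^p}ds\le1$. For $u\ge1$ we use $1-\theta\le e^{-u^p}$, which follows from $(u+s)^p\ge u^p+s^p$ and gives $\beta(u)^2\le2e^{-u^p}$. In both cases $\beta(u)\le\exp(-\min\{u^2,u^p\}/16)$.
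\qed
\end{proof}

We now deduce the upper bound of Theorem~\ref{main} for $p\le2$. Put $T=10^5(\sqrt{\ell d}/c+d/c^2)$. If $T>d/c$, Observation~\ref{trivial} suffices. Otherwise apply Lemma~\ref{ball} with $m=d$ and $R=d/T$. The cost is at most $2T$. If $\dist{z}_p\ge c$, then $\sum_iu_i^p\ge d\alpha^p$, where $\alpha=cT/(18d)\le1$. If the terms with $u_i>1$ contribute half of this sum, they contribute at least $d\alpha^2/2$. If not, the other terms satisfy $\sum u_i^2\ge d\alpha^2/4$, by the inequality between power means. So the collision probability is at most
\[2\exp\Big(2T-\frac{c^2T^2}{20736\,d}\Big)\le2e^{-2\ell}\le\delta.\]

\section{The improved algorithm for $p>2$}\label{algo2}

For $p>2$ we carve with a body contained in a box with random side lengths. A box itself has too large a boundary, so we first round its corners.

\begin{lemma}[Rounded boxes]\label{box}
Fix a norm on $\Rspace^m$ invariant under sign changes, numbers $a_1,\dots,a_m>0$ and $\kappa\ge2$. Let $Y_i\in[0,1]$ be independent, with density $(\kappa+1)y^\kappa$. There is a scheme of cost at most
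\[8\kappa\,\Ex\big\lVert\big(1/(a_iY_i)\big)_{i\le m}\big\rVert_*\]
in which points with difference $z$ collide with probability zero unless
\[\dist{z_S}\le8,\qquad\text{where }S=\{i:|z_i|\ge a_i\}.\]
\end{lemma}
\begin{proof}
Let $f(x)=\prod_i(1-4|x_i|/a_i)_+^\kappa$. This function is even, Lipschitz and log-concave. Hence the sets $K_s=\{f\ge s\}$, $0<s<1$, are symmetric convex bodies inside $\prod_i[-a_i/4,a_i/4]$. For a convex body $K$ with outer unit normal $\nu$, put
\[\mathrm{Per}(K)=\lim_{\epsilon\downarrow0}\frac{|K+\epsilon B|-|K|}{\epsilon}=\int_{\partial K}\dist{\nu}_*.\]
The coarea formula gives $\int_0^1\mathrm{Per}(K_s)\,ds=\int\dist{\nabla f}_*$, while $\int_0^1|K_s|\,ds=\int f$. Under the density $f/\int f$, the variables $1-4|x_i|/a_i$ are distributed as the $Y_i$. So some $K=K_s$ satisfies
\[\frac{\mathrm{Per}(K)}{|K|}\le\frac{\int\dist{\nabla f}_*}{\int f}=4\kappa\,\Ex\big\lVert\big(1/(a_iY_i)\big)_i\big\rVert_*.\]
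By the Brunn--Minkowski inequality, $\ln|K+\epsilon B|$ is concave in $\epsilon$. Therefore $\ln(|K+2B|/|K|)\le2\,\mathrm{Per}(K)/|K|$, and we apply Lemma~\ref{carve}. If $z=2x+4b$ with $x\in K$ and $b\in B$, then $|4b_i|\ge|z_i|/2$ for $i\in S$. This gives $\dist{z_S}\le8$.
\qed
\end{proof}

Note that $\Ex Y_i^{-\kappa}=\kappa+1$. In $l_p$ with $p>2$ we have $q<2$, so for $\kappa=2$ the cost is at most
\begin{equation}\label{boxcost}
16\sqrt3\,\Big(\sum_ia_i^{-q}\Big)^{1/q}.
\end{equation}

Let $2<p<\infty$ and $c>16$. Put $a_{\min}=c(2d)^{-1/p}$ and $M=8^p/\ell$. We draw $a_1,\dots,a_d$ independently, with the distribution function
\[\theta(a)=\prob{a_i\le a}=\begin{cases}0&\text{for }a<a_{\min},\\ \min\{1,\ 64\ell(a^p+M)/c^p\}&\text{for }a\ge a_{\min}.\end{cases}\]

\begin{observation}[Cost of the random box]\label{cost}
\[\Big(\Ex\sum_ia_i^{-q}\Big)^{1/q}=\Oc_p\big(\ell^{1/p}d^{1/q}/c+d/c^p\big).\]
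\end{observation}
\begin{proof}
Let $b=c(64\ell)^{-1/p}$. For $a\ge a_{\min}$ we have $\theta(a)\le\min\{1,(a/b)^p\}+64(8/c)^p$. Since $p>q$,
\[\Ex a_i^{-q}=\int_0^\infty qa^{-q-1}\theta(a)\,da\le\frac p{p-q}\,b^{-q}+64(8/c)^pa_{\min}^{-q}.\]
Multiply by $d$. The first term becomes $\Oc_p((\ell^{1/p}d^{1/q}/c)^q)$. The second becomes $\Oc_p((d/c^p)^{1+q/p})$, and $1+q/p=q$.
\qed
\end{proof}

\begin{lemma}[Probability of false positives for random boxes]\label{fpbox}
Let $\dist{z}_p\ge c$ and $S=\{i:|z_i|\ge a_i\}$. Then $\prob{\dist{z_S}_p\le8}\le e^{-2\ell}$.
\end{lemma}
\begin{proof}
The coordinates with $|z_i|\ge a_{\min}$ contribute at least $c^p/2$ to $\dist{z}_p^p$. Those with $\theta(|z_i|)=1$ belong to $S$ almost surely. If they contribute at least $c^p/4>8^p$, we are done.

Otherwise the coordinates with $0<\theta(|z_i|)<1$ contribute at least $c^p/4$. For each of them let $Z_i=\min\{|z_i|^p,M\}$ if $i\in S$, and $Z_i=0$ if not. As $\min\{u,M\}(u+M)\ge uM$, we have
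\[\Ex\sum_iZ_i\ge\frac{64\ell M}{c^p}\cdot\frac{c^p}4=16\ell M=16\cdot8^p.\]
The $Z_i$ are independent and lie in $[0,M]$. By the Chernoff bound, their sum is at most half of its mean with probability at most $e^{-16\ell/8}$. Finally, $\dist{z_S}_p^p\ge\sum_iZ_i$.
\qed
\end{proof}

Condition $(a_i)$ on the event that $\sum_ia_i^{-q}$ is at most twice its mean. This event has probability at least $1/2$. Then apply Lemma~\ref{box} with $\kappa=2$. The cost is bounded by \eqref{boxcost} and Observation~\ref{cost}, and the probability of false positives is at most $2e^{-2\ell}\le\delta$. This completes the upper bounds in Theorem~\ref{main}.

\section{The lower bounds}\label{lb}

We first reduce an arbitrary scheme to a single set. Let $z$ be a random vector. We call a compact set $A$ of positive volume \textit{$(t,\gamma)$-isolated for $z$} if
\[|A+B|\le4e^t|A|\qquad\text{and}\qquad\prob{x+z\in A+B}\le\gamma\ \text{ for all }x\in A.\]

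\begin{lemma}[Schemes contain isolated sets]\label{isolate}
Suppose that a norm has a $(c,\delta,t)$-scheme with $\delta>0$, and let $\gamma\ge2\delta+2\prob{\dist z<c}$. Then there is a $(t,\gamma)$-isolated set for $z$.
\end{lemma}
\begin{proof}
Take a cube $Q$ with $|Q+B|\le\frac32|Q|$, and take $z$ independent of the scheme. For a label $j$ put
\[U_j=\{y:j\in L(y)\},\qquad G_j=\{x\in Q:h(x)=j,\ \mathbb{P}_z[x+z\in U_j]\le\gamma\}.\]
For each $x$, the points $x$ and $x+z$ collide with probability at most $\gamma/2$. By Markov's inequality, $\Ex\sum_j|G_j|\ge|Q|/2$. On the other hand,
\[\Ex\sum_j|U_j\cap(Q+B)|=\int_{Q+B}\Ex|L(y)|\,dy\le\tfrac32e^t|Q|.\]
So for some outcome without false negatives and some $j$, we have $|G_j|>0$ and $|U_j\cap(Q+B)|\le3e^t|G_j|$. Take a compact $A\subseteq G_j$ with $|A|\ge\frac34|G_j|$. Both properties follow from $A+B\subseteq U_j\cap(Q+B)$.
\qed
\end{proof}

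\begin{observation}[Smoothing an isolated set]\label{smooth}
Let $A$ be $(t,\gamma)$-isolated for $z$. Let $D\ge1$, $\lambda=8(2t+2+\log_2D)$ and $\Omega=A+B/4$. Then
\begin{equation}\label{escape}
\prob{x+z\in\Omega+B/2}\le\gamma\qquad\text{for all }x\in\Omega.
\end{equation}
Moreover, there are a Lipschitz probability density $f$ supported in $\Omega$ and a function $f_0\ge0$ such that $\int f_0\le1/D$ and $\dist{\nabla f}_*\le\lambda(f+f_0)$ almost everywhere. In particular, $\int\dist{\nabla f}_*\le2\lambda$.
\end{observation}
\begin{proof}
If $x\in x'+B/4$ with $x'\in A$, then $x+z\in\Omega+B/2$ implies $x'+z\in A+B$. This proves \eqref{escape}.

Put $\kappa=\lambda/8$, $\omega(x)=(1-4\,\mathrm{dist}(x,A))_+$ and $f=\omega^\kappa/Z$, where $Z=\int\omega^\kappa\ge|A|$. Then $\dist{\nabla f}_*\le4\kappa\omega^{\kappa-1}/Z$. Where $\omega\ge1/2$, this is at most $\lambda f$. Elsewhere it is at most $\lambda f_0$, for $f_0=2^{-\kappa}\mathbf{1}_{A+B}/|A|$. We have $\int f_0\le4e^t2^{-\kappa}\le1/D$.
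\qed
\end{proof}

\begin{lemma}[Lower bound for $l_p$]\label{lower}
Let $1\le\ell\le d$, $c\ge2$ and $t\ge1$. Suppose that for every bounded random vector $z$ there is a $(t,\gamma)$-isolated set in $l_p^d$ with $\gamma=4e^{-6\ell}+4\prob{\dist z_p<c}$. Then
\[t=\Omega_p\big(\ell^{1/r}d^{1-1/r}/c+d/c^r\big).\]
\end{lemma}
\begin{proof}
We may assume that $d\ge200$. Put $\ell'=\max\{2,\ell/100\}$, so that $\ell'\le2\ell$ and $\ell'\le d/100$. We use two random vectors, each with $\prob{\dist z_p<c}\le e^{-3\ell'}$. For both of them $2\gamma\le16e^{-3\ell'}\le e^{-\ell'}$.

\medskip\noindent\textit{Flat vectors.} Let $p<\infty$ and $a=6cd^{-1/p}$. Let $z=U'-U$, where $U,U'$ are independent and uniform in $[0,a]^d$. We have $\dist z_p\ge d^{1/p-1}\dist z_1$ and $\Ex|z_i|=a/3$. So Hoeffding's inequality gives $\prob{\dist z_p<c}\le e^{-d/18}\le e^{-3\ell'}$.

Let $A$ be the isolated set. For $s\in\Rdspace$ put $\alpha(s)=\prob{s+U\in A}$ and $\beta(s)=\prob{s+U'\in A+B}$. Then
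\[\int\alpha=|A|,\qquad\int\beta\le4e^t|A|,\qquad\int\alpha\beta=\int_A\prob{x+z\in A+B}dx\le\gamma|A|.\]
The set $\{\beta\le2\gamma\}$ therefore carries at least half of $\int\alpha$. Hence there is an $s$ with $\alpha>0$, $\beta\le e^{-\ell'}$ and $\beta\le8e^t\alpha$.

The map $g\mapsto s+(a\Phi(g_i))_i$ sends the standard Gaussian measure to the law of $s+U$. Changing $g_i$ by $u$ changes the $i$-th coordinate of the image by at most $a\min\{1,|u|\}$. So points at Euclidean distance at most $R$ are sent to points at $l_p$ distance at most $aR^{2/p}$ if $p\ge2$, and at most $ad^{1/p-1/2}R$ if $p\le2$. In both cases this equals $1$ for $R^2=d/(6c)^r$.

The Gaussian isoperimetric inequality \cite{borell} states that the $R$-neighborhood of a set of Gaussian measure $\alpha$ has measure at least $\Phi(\Phi^{-1}(\alpha)+R)$. Write $\beta=\Phi(-v)$. Then $v=\Omega(\sqrt{\ell'})$, and
\[\alpha\le\Phi(-v-R)\le e^{-vR-R^2/2}\beta.\]
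Thus $t+\ln8\ge vR+R^2/2$. This proves the lemma for $p\le2$, and gives the term $d/c^p$ for $2<p<\infty$.

\medskip\noindent\textit{Sparse vectors.} Let $2<p\le\infty$, $k=24\ell'$, $\theta=k/d\le1/4$ and $a=c(2/k)^{1/p}$. Let the $z_i$ be independent, equal to $a$ and to $-a$ with probability $\theta/2$ each, and zero otherwise. By the Chernoff bound, $\prob{\dist z_p<c}\le e^{-k/8}=e^{-3\ell'}$.

Take $f$ and $\Omega$ from Observation~\ref{smooth} with $D=1$, and let $u=\sqrt f$. The product $u(x)u(x+z)$ vanishes unless both points lie in $\Omega$, and it is at most $(f(x)+f(x+z))/2$. By \eqref{escape} and the symmetry of $z$,
\[\Ex\int u(x)u(x+z)\,dx\le\gamma.\]
Let $\sigma$ be the probability measure with density proportional to $|\hat u|^2$. We apply Plancherel's theorem, the bound $1-y\ge e^{-2y}$ on $[0,1/2]$, and Jensen's inequality. The left side equals
\[\int\prod_i\big(1-\theta(1-\cos a\xi_i)\big)\,d\sigma(\xi)\ge\exp\Big(-2\theta\sum_i\int(1-\cos a\xi_i)\,d\sigma\Big).\]
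Next,
\begin{align*}
\int(1-\cos a\xi_i)\,d\sigma&=\frac12\int(u(x+ae_i)-u(x))^2dx\\
&\le\frac12\int|f(x+ae_i)-f(x)|\,dx\le\frac a2\int|\partial_if|.
\end{align*}
By H\"older's inequality, $\sum_i\int|\partial_if|\le2\lambda d^{1/p}$. Altogether,
\[\ell'\le\ln(1/\gamma)\le2\theta a\lambda d^{1/p}\le4c\lambda(k/d)^{1/q}.\]
Since $\lambda=16(t+1)$, we get $t=\Omega(\ell^{1/p}d^{1/q}/c)$.
\qed
\end{proof}

The product of six copies of a $(c,\delta,t)$-scheme is a $(c,e^{-6\ell},6t)$-scheme. Lemmas~\ref{isolate} and~\ref{lower}, applied to this product, complete the proof of Theorem~\ref{main}.

\section{The symmetric norms}\label{symsec}

The formula for $a_k(t)$ describes the following strategy. To recognize a vector with $k$ large coordinates, sample about $jd/k$ coordinates, so that $j$ of the large ones are caught. Hash the sample with a rounded box if $j\le t$, and with an $l_1$ ball if $j>t$. We first analyze this strategy, and then show that no scheme does much better.

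\subsection{The upper bound}

\begin{lemma}[Recognizing one level]\label{level}
Let $1\le k\le d$ and $a=10^5\Lambda^2a_k(t)$. There is a scheme of cost at most $t/\Lambda$ in which two points collide with probability at most $1/4$ if they differ by at least $a$ in at least $k$ coordinates.
\end{lemma}
\begin{proof}
Let $j$ attain the minimum in $a_k(t)$. Choose a uniformly random set $S$ of $m=\min\{d,\lceil32jd/k\rceil\}$ coordinates. With probability at least $7/8$ it contains at least $j$ out of any $k$ fixed coordinates. This is clear if $m=d$. Otherwise it follows from Chebyshev's inequality, as the count has mean at least $32j$ and variance at most its mean. We bound the collision probability on this event. By \eqref{growth}, $\ph_*(m)\le33\ph_*(jd/k)$.

If $j\le t$, apply Lemma~\ref{box} to $x_S$, with all $a_i$ equal to $a$ and $\kappa=2\Lambda$. We have $\Ex\max_iY_i^{-1}\le(m(\kappa+1))^{1/\kappa}\le3$. So the cost is at most $48\Lambda\ph_*(m)/a\le t/\Lambda$. Since $a\ph(j)>8$, the collision probability is zero.

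If $j>t$, use the map $x\mapsto x_S/\ph_*(m)$ into $l_1^m$, which has norm at most $1$. Apply Lemma~\ref{ball} with $p=1$ and $R=2\Lambda m/t\ge1$. The cost is at most $t/\Lambda$. At least $j$ coordinates have
\[u_i\ge\frac{at}{36\Lambda\ph_*(m)}\ge64\sqrt{t/j},\]
and hence $\min\{u_i^2,u_i\}\ge64t/j$. The collision probability is at most $2e^{t-4t}\le1/8$.
\qed
\end{proof}

Take the product of these schemes over the powers of two $k\le d$. Its cost is at most $t$. Let $z_k^*$ be the $k$-th largest of the numbers $|z_i|$. Splitting the sorted coordinates into dyadic blocks gives $\dist z\le\sum_kz_k^*\ph(k)$, with at most $\Lambda$ terms. So if $\dist z\ge10^5\Lambda^3\Gamma(t)$, then $z_k^*\ge10^5\Lambda^2a_k(t)$ for one of these $k$. This proves part 1 of Theorem~\ref{sym}.

\subsection{The lower bound}

We follow a random walk along the coordinate directions, started from the density $f$ of Observation~\ref{smooth}. We keep the law of the walk equal to $f$ by two kinds of repairs. A step along which $f$ changes sharply is rejected, and the effect of the other steps is undone by optimal transport. If the steps are much shorter than $a_k(t)$, the repairs are small. Then the unrepaired walk ends near the support of $f$, which contradicts \eqref{escape}.

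Consider a $(c,1/4,t)$-scheme. We may assume that $d\ge100$, since always $c>1$ and $\Gamma(t)\le d^2$. Fix $k$ and put
\[a=200c/\ph(k),\qquad\Delta=12800\Lambda.\]
It suffices to prove that $\Delta a\ge a_k(t)$. Suppose not. Then for every $j\in[1,k]$,
\begin{equation}\label{alt}
\Delta a<\frac1{\ph(j)}\qquad\text{or}\qquad\Delta a<\frac{\ph_*(jd/k)}{\max\{t,\sqrt{tj}\}}.
\end{equation}

Let $N=\lceil k/100\rceil\le d/50$ and $z=\zeta_1+\dots+\zeta_N$, where the steps $\zeta_s$ are independent and uniform in $\{\pm ae_1,\dots,\pm ae_d\}$. The expected number of steps sharing a coordinate with another step is at most $N(N-1)/d\le N/100$. So with probability at least $49/50$, at least $N/2$ coordinates of $z$ have absolute value $a$. In that case $\dist z\ge a\ph(k)/200=c$.

We apply Lemma~\ref{isolate} with $\gamma=0.54$, and Observation~\ref{smooth} with $D=d$. This gives $\Omega$, $f$, $f_0$ and $\lambda\le32\Lambda t$.

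A \textit{segment} $(x,i)$ is the interval from $x$ to $x+ae_i$. Let $\bar f(x,i)$ be the average of $f$ over it. Let $\mu$ be the measure $\bar f(x,i)\,dx$ on the segments; its total mass is $d$. Let $G(x,i)$ be the average of $|\partial_if|$ over the segment, divided by $\bar f(x,i)$, with $G=0$ if $\bar f=0$. At every point of the segment,
\begin{equation}\label{osc}
|f-\bar f|\le aG\bar f.
\end{equation}
We call the segment \textit{good} if $aG\le1/2$, and \textit{bad} otherwise. For a $1$-Lipschitz function $\Psi$, let $V(x,i)\le1$ be the average of $|\partial_i\Psi|$ over the segment.

\begin{observation}[Few segments are steep]\label{steep}
Let $m\in[1,d]$ and let $E$ be a set of segments with $\mu(E)\le m$. Then $\int_EG\,d\mu\le4\lambda\ph(m)$. If all segments in $E$ are good, then also $\int_EV\,d\mu\le3\ph(m)$.
\end{observation}
\begin{proof}
For a vector $g$ and a nonempty set $S$, \eqref{growth} gives
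\[\sum_{i\in S}|g_i|\le\dist g_*\ph(|S|)\le\dist g_*\ph(m)(1+|S|/m).\]
Therefore the numbers $w_i(g)=(|g_i|-\dist g_*\ph(m)/m)_+$ have sum at most $\dist g_*\ph(m)$. Using this for $g=\nabla f$, together with $\dist{\nabla f}_*\le\lambda(f+f_0)$, we get
\[\int_EG\,d\mu\le\frac{\lambda\ph(m)}m\Big(\mu(E)+d\int f_0\Big)+\ph(m)\int\dist{\nabla f}_*\le4\lambda\ph(m).\]
By \eqref{osc}, $\bar f\le2f$ at every point of a good segment. Since $\dist{\nabla\Psi}_*\le1$,
\[\int_EV\,d\mu\le\frac{\ph(m)}m\mu(E)+2\int f\sum_iw_i(\nabla\Psi)\le3\ph(m).\]
\qed
\end{proof}

We now define the repaired walk. Draw $x_0$ from $f$, independently of the steps. Given $x_{s-1}$, put $x_s'=x_{s-1}+\zeta_s$ if the segment between $x_{s-1}$ and $x_{s-1}+\zeta_s$ is good. Otherwise \textit{reject} the step and put $x_s'=x_{s-1}$. Take a coupling of the law of $x_s'$ with $f$ that minimizes the expected distance. Draw $x_s$ given $x_s'$ from this coupling, with fresh randomness. Then every $x_s$ has density $f$ and is independent of the later steps, and
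\begin{equation}\label{walk}
x_0+z=x_N+\sum_{s\text{ rejected}}\zeta_s+\sum_{s=1}^N(x_s'-x_s).
\end{equation}

\begin{lemma}[Rejected steps are small]\label{reject}
With probability at least $0.94$, the first sum in \eqref{walk} has norm at most $1/4$.
\end{lemma}
\begin{proof}
Let $m_0$ be the largest $m\in[1,d]$ with $\ph_*(m)\le8a\lambda$, and let $m_0=1$ if there is none. Let $E$ be the set of bad segments. If $m=\mu(E)\ge1$, then Observation~\ref{steep} gives $m/(2a)\le4\lambda\ph(m)$, that is, $\ph_*(m)\le8a\lambda$. So in all cases $\mu(E)\le m_0$. By \eqref{osc}, a given step is rejected with probability
\begin{align*}
\frac1{2d}\sum_i\int_{(x,i)\in E}\big(f(x)+f(x+ae_i)\big)dx&\le\frac1d\int_E(1+aG)\,d\mu\\
&\le\frac{3a}d\int_EG\,d\mu\le\frac{12a\lambda\ph(m_0)}d.
\end{align*}
If $m_0<d$, then $8a\lambda\le\ph_*(m_0)$, so the probability is at most $2m_0/d$. For $m_0=d$ this bound is trivial. Thus the expected number of rejections is at most $2j_0$, where $j_0=Nm_0/d$.

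If $j_0\le1/50$, then with probability at least $24/25$ no step is rejected. Otherwise $m_0>1$, so $\ph_*(m_0)\le8a\lambda$. Put $j=\max\{1,j_0\}\in[1,k]$. Then $jd/k\le50m_0$, and by \eqref{growth},
\[\ph_*(jd/k)\le400a\lambda\le\Delta at.\]
So the second alternative in \eqref{alt} fails, and $a\ph(j)<1/\Delta$.

With probability at least $24/25$, there are at most $50j$ rejections. The probability that some coordinate is used by more than $\Lambda$ steps is at most $d(N/d)^\Lambda\le1/50$. Outside these two exceptional events, the sum has norm at most $50\Lambda a\ph(j)\le1/4$.
\qed
\end{proof}

\begin{lemma}[Transport corrections are small]\label{transport}
$\Ex\sum_s\dist{x_s'-x_s}\le6\Lambda/\Delta$.
\end{lemma}
\begin{proof}
By Kantorovich--Rubinstein duality, $\Ex\dist{x_s'-x_s}$ is the supremum of $\Ex\Psi(x_s')-\Ex\Psi(x_{s-1})$ over $1$-Lipschitz $\Psi$. A good segment can be traversed in both directions, so this difference equals
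\[\frac1{2d}\sum_i\int_{(x,i)\text{ good}}\big(f(x)-f(x+ae_i)\big)\big(\Psi(x+ae_i)-\Psi(x)\big)dx\le\frac{a^2}{2d}\int_{\text{good}}GV\,d\mu.\]
Let $G^*$ and $V^*$ be the nonincreasing rearrangements of $G$ and $V$ on the good segments, with respect to $\mu$, extended by zero to $[0,d]$. By Observation~\ref{steep}, for $m\in[1,d]$,
\[G^*(m)\le\min\{1/a,\ 4\lambda/\ph_*(m)\},\qquad V^*(m)\le3\ph(m)/m.\]
Also, $\int_0^1G^*V^*\le\int_0^1G^*\le\min\{1/a,4\lambda\}$. Put
\[H=\max_{1\le m\le d}\ph(m)\min\{1/a,\ \lambda/\ph_*(m)\}.\]
The Hardy--Littlewood rearrangement inequality gives
\[\int_{\text{good}}GV\,d\mu\le\int_0^dG^*V^*\le4H+12H\ln d\le12\Lambda H.\]
There are $N\le k$ steps. Hence it remains to show that for every $m\in[1,d]$,
\[F(m):=\frac kd\,a\ph(m)\min\Big\{1,\frac{a\lambda}{\ph_*(m)}\Big\}\le\frac1\Delta.\]
Put $j=km/d$, so that $j\le\min\{k,m\}$ and $k\ph(m)/d=j/\ph_*(m)$. There are three cases.
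\begin{itemize}
\item If $j<1$, then $F(m)\le(k/d)a\ph(d/k)=a/\ph_*(d/k)$. Both alternatives of \eqref{alt}, taken at $1$, give $\Delta a<\ph_*(d/k)$.
\item If $j\ge1$ and the first alternative holds, then $F(m)\le aj/\ph_*(j)=a\ph(j)<1/\Delta$.
\item If $j\ge1$ and the second alternative holds, then $F(m)\le j\lambda a^2/\ph_*(m)^2<\lambda/(\Delta^2t)\le1/\Delta$.\qed
\end{itemize}
\end{proof}

By Lemma~\ref{transport} and Markov's inequality, the second sum in \eqref{walk} has norm at most $1/4$ with probability at least $0.99$. Since $x_N\in\Omega$, Lemma~\ref{reject} now gives $x_0+z\in\Omega+B/2$ with probability at least $0.93$. But $x_0\in\Omega$ is independent of $z$, so by \eqref{escape} this probability is at most $0.54$. The contradiction proves part 2 of Theorem~\ref{sym}.

\section{The applications}\label{app}

\begin{proof}[of Corollary~\ref{search}]
Put $u=(d/\ln n)^{1-1/r}/c$. If $u>1$, a single bucket gives $W=n+1$. If $u\le1$, take $\delta=1/n$ in Theorem~\ref{main}. For finite $r$ we have $d/c^r=u^r(d/\ln n)^{2-r}\ln n\le u\ln n$, so the cost is $\Oc_p(1+u\ln n)$.

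Conversely, let $0<\alpha\le1$ and $n^\alpha\ge4$. If $W\le n^{1-\alpha}$, then $\delta\le n^{-\alpha}$, and Theorem~\ref{main} gives $1+\ln W=\Omega_p(\alpha^{1/r}u\ln n)$. For $\alpha=1/2$ this proves the lower bound. For any fixed $\alpha$ it forces $u=\Oc_p(1)$.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{filter}]
Take a $(c,\epsilon/(2n),t)$-scheme and a random map $F$ from the labels to $\{1,\dots,M\}$, with independent uniform values, where $M=\lceil2ne^t/\epsilon\rceil$. Store the set $F(h(P))$, which takes $\Oc(n\ln(eM/n))$ bits. Accept $y$ if $F(L(y))$ meets this set. There are no false negatives, and the probability of a false positive is at most $\epsilon/2+ne^t/M\le\epsilon$. With Theorem~\ref{main}, this proves the upper bound.

Approximate membership for $n$-element subsets of a sufficiently large universe needs $\Omega(n\ln(1/\epsilon))$ bits \cite{carter}. This applies to our filters, by taking a $c$-separated universe.

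For the other term, let $\ell=\min\{d,\ln(1/\epsilon)\}$. Six independent copies of the filter give a filter of size $S'=6S$ and error at most $e^{-6\ell}$. Let $z$ and $\gamma$ be as in Lemma~\ref{lower}. Take cubes $Q_1,\dots,Q_n$ with $|Q_i+B|\le2|Q_i|$, at mutual distances larger than $c+\sup\dist z_p$. Let $P$ consist of independent uniform points $x_i\in Q_i$. For a value of the public randomness and a memory state, let $U$ be the set of accepted queries, and put
\[G_i=\{x\in Q_i:\ x+B\subseteq U,\ \mathbb{P}_z[x+z\in U]\le\gamma\}.\]
For the state that encodes $P$, Markov's inequality gives $\prob{x_i\in G_i}\ge3/4$. So with probability at least $1/2$, at least half of the indices satisfy $x_i\in G_i$. Fix the public randomness so that this remains true.

Let $\alpha$ be the largest value of $|G_i|/|Q_i|$ over all indices and states. A union bound over the states and the sets of indices gives $1/2\le2^{S'+n}\alpha^{n/2}$, so $\alpha\ge2^{-2S'/n-4}$. A compact subset of the corresponding $G_i$, with at least half of its volume, is $(2S'/n+4,\gamma)$-isolated for $z$. By Lemma~\ref{lower} and Theorem~\ref{main}, $S/n+1=\Omega_p(t_p(c,\epsilon))$. The membership bound absorbs the additive constant.
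\qed
\end{proof}

\begin{proof}[of Proposition~\ref{linear}]
Take the point $x=ce_i$ and the query $0$. If some $x'\in B$ has $Tx'=Tx$, the filter must accept. Hence there is a value of $T$ such that $\mathrm{dist}(ce_i,\ker T)>1$ for all $i$ in a set $I$ of size at least $d/2$. By duality, for each $i\in I$ the row space of $T$ contains a vector $v^i$ with $v^i_i=1$ and $\dist{v^i}_q\le c$.

Put each $i\in I$ into a set $J$ independently, with probability $c^{-q}/2$. Let $J'$ consist of those $i\in J$ for which $\sum_{j\in J\setminus\{i\}}|v^i_j|^q\le1$. By Markov's inequality, $\Ex|J'|\ge d/(8c^q)$. Fix an outcome with $|J'|$ at least this large.

The matrix $A=(v^i_j)_{i,j\in J'}$ has rank at most $k$ and trace $|J'|$. Since $q\le2$, the sum of the squares of its entries is at most $2|J'|$. The standard inequality $(\mathrm{tr}\,A)^2\le\mathrm{rank}(A)\sum_{i,j}A_{ij}^2$ gives $k\ge|J'|/2$.
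\qed
\end{proof}

\section{Conclusion and Future Work}

We determined the cost of hashing without false negatives in every $l_p$ up to constant factors. For a constant probability of false positives, we also determined the best approximation factor in every symmetric norm, up to polylogarithmic factors. The bounded scalar products of \cite{pacuk,wygocki} are optimal for lists of constant length. For smaller approximation factors and $2<p<\infty$, the shortest hashes are necessarily nonlinear.

The main remaining problem is the evaluation time. A direct implementation of Lemma~\ref{carve} may take time exponential in the dimension, and we do not know whether the optimal trade-off can be attained by hash functions computable in polynomial time. We also leave open the logarithmic factors in Theorem~\ref{sym}, and the gap of at most $\Oc((\ln n)^{1/r})$ in Corollary~\ref{filter} for large $\epsilon$. Finally, Lemmas~\ref{carve} and~\ref{isolate} hold for every norm, but the first uses a convex body and the second produces an arbitrary set. It would be interesting to know whether carving with a random convex body is optimal in every normed space.

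\end{document}
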